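# The Oracle Complexity of Nonconvex Bilevel Optimization with a Noisy Follower

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bilevel optimization in which the lower-level loss is nonconvex and the follower responds with $K$ steps of stochastic gradient descent, perturbed by Gaussian gradient noise of standard deviation $\sigma$. Guarantees based on differentiating through these steps deteriorate exponentially with $K$. We show that finding an $\epsilon$-stationary point of the leader's objective in dimension $d$ takes
$$\tilde\Theta\big(d\,K^{5/2}/(\sigma\epsilon)^3\big)$$
stochastic oracle calls. The upper bound is attained by a likelihood-ratio method that never backpropagates through training and needs no regularity in the follower's variable. The matching lower bound holds when $d\ge\sqrt K/(\sigma\epsilon)$ and both this ratio and the training time exceed polylogarithmic thresholds. It applies to every randomized algorithm, even one that sees all derivatives of both losses at points of its choice. In particular, no method has a cost that is both polynomial in the horizon and independent of the dimension.

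## 1 Introduction

In bilevel optimization, a leader chooses $x$, a follower responds by minimizing a loss $g(x,\cdot)$, and the leader pays $f(x,y)$ at the response $y$. Hyperparameter tuning, data reweighting and meta-learning all have this form. When $g(x,\cdot)$ is strongly convex, stationary points can be found at a polynomial cost that does not depend on the dimension [1, 2]. In many applications, however, the follower trains a neural network and cannot reach an exact minimizer. The objective defined by exact minimizers can be intractable even for convex lower levels [3].

A standard remedy is to define the response as the output of $K$ steps of a training algorithm [4–6]. The leader's gradient is then usually computed by backpropagation. It contains a product of $K$ Jacobians, which can grow exponentially when the follower meets negative curvature. Convergence analyses inherit this growth: they either bound the total training time by a constant [7] or carry constants exponential in the number of steps [8]. In experiments, black-box estimators often do better over long horizons [9–11], but their variance grows with the dimension.

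This leaves open what it costs to optimize through a long nonconvex training run. In particular, can some use of derivatives combine polynomial dependence on the horizon with the dimension-free rates of the strongly convex theory?

**Contributions.** We answer these questions for followers whose gradients carry Gaussian noise, such as stochastic gradient Langevin dynamics. Let $\kappa=\sqrt K/\sigma$.

We first show that $O(Kd\kappa^3/\epsilon^3)$ oracle calls suffice. This bound assumes nothing about the curvature or the critical points of $g(x,\cdot)$, and it concerns the follower's actual expected loss, with no further smoothing.

Our main result is that this rate is optimal in high dimension, jointly in $d$, $K$, $\sigma$ and $\epsilon$, up to logarithmic factors. The hard instances have bounded lower-level Hessians and a linear upper-level loss. To our knowledge, this is the first tight oracle complexity for a general nonconvex lower level that accounts for the inner horizon.

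**Related work.** For strongly convex lower levels, variance reduction gives dimension-free $\epsilon^{-3}$ rates [2], and lower bounds for first-order oracles appear in [12]. Strong convexity has been relaxed to the Polyak–Łojasiewicz condition [3] and to uniform convexity [13]. Work on nonconvex lower levels imposes Morse-type conditions [14], smooths an algorithm-defined objective under conditions on its bifurcations [15], or replaces lower-level optimality by second-order stationarity [16]. Fallah et al. [8] keep the sampling of the inner loop inside the objective and obtain an unbiased gradient that includes a score term. We use the same type of objective. Their gradient also retains the product of Jacobians, whereas Gaussian gradient noise lets us remove it.

The ingredients of our upper bound are known. Likelihood-ratio derivatives of noisy dynamics are classical [17, 18], and their robustness to chaos was observed in [9]. The outer loop is SPIDER [19] with importance weights, as used for policy gradients in [20]. Limiting the step length to control these weights appears in [21].

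Lower bounds for nonconvex optimization use chains of hidden directions and contain no factor of $d$ [22, 23]. Lower bounds for derivative-free convex optimization obtain a factor of $d$ from a single estimation problem [24]. Combining the two by giving each link of a chain its own block of coordinates would divide the dimension by the length of the chain. Our construction instead forces the algorithm to solve about $\kappa/\epsilon$ estimation problems in the *same* block.

## 2 Problem formulation

The leader chooses $x\in\mathbb R^d$. The follower has a variable $y\in\mathbb R^{d'}$ and a loss $g(x,y;\omega)$, where $\omega$ is a random minibatch. Write
$$b=\nabla_y g,\qquad J=\partial_x b\in\mathbb R^{d'\times d}.$$
From a fixed point $y_0$, the follower runs
$$\hat b_k=b(x,y_k;\omega_k)+\sigma\xi_k,\qquad y_{k+1}=y_k-\eta\,\hat b_k,\qquad 0\le k<K. \tag{1}$$
The minibatches $\omega_k$ are i.i.d., and the $\xi_k$ are independent standard Gaussian vectors. We call $\tau=(\omega_k,\hat b_k)_{k<K}$ a *run* and write $\mathbb E_x$ for expectation over a run at $x$. The leader's problem is
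$$\min_{x\in\mathbb R^d}\ V(x):=\mathbb E_x\,[f(x,y_K)]. \tag{2}$$

Throughout, $\kappa:=\sqrt K/\sigma\ge1$ and $\epsilon\in(0,1]$. For Langevin dynamics at inverse temperature $\beta$, we have $\sigma^2=2/(\beta\eta)$, so $\kappa^2=\beta\eta K/2$ is proportional to the training time $\eta K$.

### 2.1 Oracle model

An algorithm knows $d,d',K,\eta,\sigma$ and $y_0$. It may draw minibatches, which it knows only by their labels, and may reuse them. A *query* specifies a point $(x,y)$ and a label. The oracle returns the germs of $f$ and $g(\cdot,\cdot;\omega)$ at that point, that is, their restrictions to an arbitrarily small neighborhood. The answer therefore includes every derivative that exists. Query points need not lie on a trajectory of (1), and computation between queries is free.

## 3 Likelihood-ratio hypergradient descent

### 3.1 The method

The iterates $y_k$ are functions of $\tau$ alone. With respect to a measure that does not depend on $x$, a run has density
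$$p_x(\tau)=\exp\Big(-\frac1{2\sigma^2}\sum_{k<K}\|\hat b_k-b(x,y_k;\omega_k)\|^2\Big).$$
Its score is
$$S_x(\tau)=\nabla_x\log p_x(\tau)=\frac1{\sigma^2}\sum_{k<K}J(x,y_k;\omega_k)^\top\big(\hat b_k-b(x,y_k;\omega_k)\big).$$

A *sample at $x$* consists of a run $\tau$ at $x$ and a baseline $c$, which is the upper-level loss of a second, independent run at $x$. For such a sample and any point $x'$, define
$$G(x')=\nabla_xf(x',y_K)+\big(f(x',y_K)-c\big)S_{x'}(\tau),$$
$$U(x,x')=G(x)-\rho\,G(x'),\qquad\text{where }\rho=p_{x'}(\tau)/p_x(\tau).$$
We will show that $G(x)$ is unbiased for $\nabla V(x)$ and that $U(x,x')$ is unbiased for $\nabla V(x)-\nabla V(x')$. Computing them takes at most $3(K+1)$ queries and uses only $f$, $\nabla_xf$, $b$ and products of $J^\top$ with vectors.

> **Algorithm 1.** Input: step length $\gamma$, epoch length $M$, number of iterations $T$. Set $x_0=0$.
>
> For $t=0,\dots,T-1$:
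>
> 1. If $M$ divides $t$, let $H_t$ be the average of $G(x_t)$ over $M$ fresh samples at $x_t$.
> 2. Otherwise, draw one fresh sample at $x_t$ and set $H_t=H_{t-1}+U(x_t,x_{t-1})$.
> 3. Set $x_{t+1}=x_t-\gamma H_t/\|H_t\|$, with $0/0=0$.
>
> Output a uniformly random element of $x_0,\dots,x_{T-1}$.

### 3.2 Comparison with unrolled differentiation

Backpropagation holds the noises $\xi_k$ fixed and differentiates the iterates, which produces products of the matrices $I-\eta\nabla^2_{yy}g$. Algorithm 1 holds the iterates fixed and differentiates their probability. This produces a martingale with $K$ terms, in which $\nabla^2_{yy}g$ never appears.

Without noise, the exponential growth is a property of the problem itself. Take $\sigma=0$, $y_0=0$ and $g=-\frac12\|y\|^2-\langle x,y\rangle$. Then $V(x)=f(Ax)$ with $A=(1+\eta)^K-1$, so the leader must find an $(\epsilon/A)$-stationary point of $f$. For bounded smooth $f$, deterministic first-order algorithms need $\Omega(A/\epsilon)$ queries to do so, already when $d=2$ [25].

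## 4 Theoretical results

**Definition 1.** A random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla V(\hat x)\|\le\epsilon$.

We normalize all regularity constants to one. Matrix norms are operator norms, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$.

**Assumption 1.** For all $y$ and $\omega$, the map $x\mapsto J(x,y;\omega)$ is bounded by $1$ and is $1$-Lipschitz.

**Assumption 2.** For all $y$, the map $x\mapsto\nabla_xf(x,y)$ is bounded by $1$ and is $1$-Lipschitz. For all $x$, $\mathbb E_x|f(x,y_K)-V(x)|^4\le1$.

**Assumption 3.** $V(0)-\inf V\le1$.

The moment bound and Assumption 3 hold whenever $0\le f\le1$. As functions of $y$, both $b$ and $f$ need only be measurable. For example, $f$ may be a validation error rate.

### 4.1 Convergence of Algorithm 1

The first step is to show that the law of a run varies slowly with $x$, however unstable the individual trajectories are.

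**Lemma 1.** *Let Assumption 1 hold, and let $\Delta=\|x'-x\|\le1/\kappa$. For a run at $x$ and each $p\ge2$, with $C_p$ depending only on $p$:*

*(i) $\|S_x\|_p\le C_p\sqrt d\,\kappa$ and $\|S_{x'}-S_x\|_p\le C_p\sqrt d\,\kappa^2\Delta$;*

*(ii) $\|\rho-1\|_p\le C_p\kappa\Delta$ and $\|\rho-1-\langle S_x,x'-x\rangle\|_p\le C_p\kappa^2\Delta^2$.*

**Proposition 1.** *Let Assumptions 1 and 2 hold. Put $\nu=C\sqrt d\,\kappa$ and $L=C\sqrt d\,\kappa^2$ for a large absolute constant $C$. Then $V$ is differentiable and $\nabla V$ is $L$-Lipschitz. For a sample at $x$ and $\|x'-x\|\le1/\kappa$,*
$$\mathbb E\,G(x)=\nabla V(x),\qquad \|G(x)\|_2\le\nu,$$
$$\mathbb E\,U(x,x')=\nabla V(x)-\nabla V(x'),\qquad\|U(x,x')\|_2\le L\|x-x'\|.$$

**Theorem 1.** *Let Assumptions 1–3 hold. With*
$$M=\lceil64\nu^2/\epsilon^2\rceil,\qquad\gamma=\frac{\epsilon}{8L\sqrt M},\qquad T=\Big\lceil\frac2{\gamma\epsilon}\Big\rceil,$$
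*Algorithm 1 returns an $\epsilon$-stationary point after $O(Kd\kappa^3/\epsilon^3)$ queries.*

**Remark 1.** The proofs use only that $y_k$ is a fixed function of $\hat b_0,\dots,\hat b_{k-1}$. They therefore also cover momentum, Adam and step-size schedules. They do not use that $b$ is a gradient, and they allow $f$ to depend on the whole run.

### 4.2 A matching lower bound

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\eta\le1$, $\Gamma=2dK\kappa/\epsilon$ and $\Lambda=C_0\log_2\Gamma$, and suppose that*
$$\eta K\ge2\Lambda,\qquad\min\{d,\kappa/\epsilon\}\ge\Lambda^2.$$
*For every randomized algorithm that makes at most*
$$N=\Lambda^{-3}\,K\,d\,(\kappa/\epsilon)^2\min\{d,\kappa/\epsilon\}$$
*queries, there is an instance satisfying Assumptions 1–3 on which its output has $\|\nabla V(\hat x)\|\ge2\epsilon$ with probability at least $3/4$.*

*In this instance, $d'=d+2$, the loss $f$ is a known linear function of $y$, and $\|\nabla^2_{yy}g\|\le1$. The part of $\nabla g$ that depends on the minibatch has norm at most $2\sigma$.*

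The construction splits the leader's variable into one *register* of dimension at least $d/2$ and, for large $d$, about $\kappa/\epsilon$ small blocks that we call *latches*. At a stationary point, every latch must point in its own secret direction. Barring a lucky guess, the oracle discloses the direction of latch $j$ only when the register is aligned with a hidden vector $v_j$.

The objective pulls the register toward $v_j$, where $j$ is the first unset latch. This pull is transmitted through the signs of an unstable follower, so derivatives do not reveal it. Each query gives one noisy bit about one $v_j$, and learning $v_j$ takes about $Kd\kappa^2/\epsilon^2$ queries. The algorithm pays this price for most latches, although they all share one register.

**Corollary 1.** *Under the hypotheses of Theorem 2, if $d\ge\kappa/\epsilon$, then the query complexity of finding an $\epsilon$-stationary point under Assumptions 1–3 is*
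$$\tilde\Theta\big(Kd\kappa^3/\epsilon^3\big)=\tilde\Theta\big(dK^{5/2}/(\sigma\epsilon)^3\big).$$
*Moreover, no algorithm has a query bound that is polynomial in $(K,1/\sigma,1/\epsilon)$ and independent of the dimensions.*

*Proof.* The first claim combines Theorems 1 and 2. For the second, take $\eta=\sigma=1$, $\epsilon=K^{-2}$ and $d=\lfloor2^{K/(4C_0)}\rfloor$. For large $K$, Theorem 2 applies and gives $N\ge d$. ∎

## 5 Conclusion and future work

With Gaussian gradient noise, optimizing through a nonconvex training run has a cost polynomial in the length of the run. In high dimension we determined this cost up to logarithmic factors. A likelihood-ratio method attains it, and backpropagation cannot improve on it in the worst case.

Several questions remain. When $d<\kappa/\epsilon$, our bounds differ by a factor of about $\kappa/(\epsilon d)$. The hard lower-level loss is not bounded below, and its follower spends the whole run in a region of negative curvature. Better rates may hold when the time spent in such regions is limited. Finally, the upper bound needs Gaussian noise in every direction, and it would be useful to know when minibatch noise alone can play this role.

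## References

[1] S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

[2] P. Khanduri, S. Zeng, M. Hong, H.-T. Wai, Z. Wang and Z. Yang. A near-optimal algorithm for stochastic bilevel optimization via double-momentum. NeurIPS, 2021.

[3] L. Chen, J. Xu and J. Zhang. On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis. COLT, 2024.

[4] D. Maclaurin, D. Duvenaud and R. Adams. Gradient-based hyperparameter optimization through reversible learning. ICML, 2015.

[5] L. Franceschi, M. Donini, P. Frasconi and M. Pontil. Forward and reverse gradient-based hyperparameter optimization. ICML, 2017.

[6] Finite-inner-loop analysis for bilevel optimization. arXiv:2612.06854, 2026.

[7] K. Ji, J. Yang and Y. Liang. Theoretical convergence of multi-step model-agnostic meta-learning. JMLR, 2022.

[8] A. Fallah, K. Georgiev, A. Mokhtari and A. Ozdaglar. On the convergence theory of debiased model-agnostic meta-reinforcement learning. NeurIPS, 2021.

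[9] P. Parmas, C. Rasmussen, J. Peters and K. Doya. PIPPS: flexible model-based policy search robust to the curse of chaos. ICML, 2018.

[10] L. Metz, C. D. Freeman, S. Schoenholz and T. Kachman. Gradients are not all you need. arXiv:2111.05803, 2021.

[11] P. Vicol, L. Metz and J. Sohl-Dickstein. Unbiased gradient estimation in unrolled computation graphs with persistent evolution strategies. ICML, 2021.

[12] Z. Gu, Q. Wu and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

[13] Y. Wu, X. Gong, J. Hao and M. Liu. Bilevel optimization with lower-level uniform convexity: theory and algorithm. arXiv:2603.00027, 2026.

[14] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter. Bilevel gradient methods and the Morse parametric qualification condition. Preprint, 2025.

[15] X. Jiang et al. A correspondence-driven approach for bilevel decision-making with nonconvex lower-level problems. Preprint, 2025.

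[16] Z. Zhang, M. Yu, A. Velasquez, N. Bastian and J. Liu. To solve bilevel optimization with nonconvex lower levels, we need second-order stationarity. arXiv:2609.30501, 2026.

[17] P. Glynn. Likelihood ratio gradient estimation for stochastic systems. Communications of the ACM, 1990.

[18] J. Yang and H. Kushner. A Monte Carlo method for sensitivity analysis and parametric optimization of nonlinear stochastic systems. SIAM Journal on Control and Optimization, 1991.

[19] C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[20] P. Xu, F. Gao and Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. ICLR, 2020.

[21] J. Zhang, C. Ni, Z. Yu, C. Szepesvári and M. Wang. On the convergence and sample efficiency of variance-reduced policy gradient method. NeurIPS, 2021.

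[22] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[23] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[24] J. Duchi, M. Jordan, M. Wainwright and A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Transactions on Information Theory, 2015.

[25] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023.

[26] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

## A Intermediate results

We use four standard facts.

**(F1)** For martingale differences $X_k$ in a Euclidean space and $p\ge2$, we have $\|\sum_kX_k\|_p\le C_p(\sum_k\|X_k\|_p^2)^{1/2}$, with $C_p$ independent of the dimension (Burkholder's inequality; see [26]). Hence, for predictable matrices $A_k$ of Frobenius norm at most $a$,
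$$\Big\|\sum_{k<K}A_k\xi_k\Big\|_p\le C_p\,a\sqrt K.$$

**(F2)** Let $\zeta$ be a standard Gaussian vector, let $\zeta'$ be independent of it, and let $\Psi$ be bounded and measurable. Then
$$\nabla_u\,\mathbb E\,\Psi(u+\zeta,\zeta')=\mathbb E[\Psi(u+\zeta,\zeta')\,\zeta].$$
By Cauchy–Schwarz in each direction, the norm of this vector is at most the standard deviation of $\Psi(u+\zeta,\zeta')$, and hence at most its $L^2$ norm.

**(F3)** Let $X$ be a sum of martingale differences, the $k$th of which lies conditionally in an interval of length $2c_k$, with $\sum_kc_k^2\le1$. By the Azuma–Hoeffding inequality, $\mathbb P(\pm X\ge t)\le e^{-t^2/2}$. Integrating gives $\|X\|_4\le2$.

**(F4)** Suppose an event $E$ determined by $(v,Y)$ has probability at most $p_0<1$ when $v$ is replaced by an independent copy. Fano's inequality gives
$$\mathbb P(E)\le\frac{I(v;Y)+\ln2}{\ln(1/p_0)}.$$

## B Proofs of Lemma 1 and Proposition 1

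**Proof of Lemma 1.** Condition on all minibatches. Write $J_k(x)=J(x,y_k;\omega_k)$ and
$$e_k=\big(b(x',y_k;\omega_k)-b(x,y_k;\omega_k)\big)/\sigma.$$
These quantities are predictable. Assumption 1 gives
$$\|e_k\|\le\Delta/\sigma,\qquad\|e_k-J_k(x)(x'-x)/\sigma\|\le\Delta^2/(2\sigma).$$
For a run at $x$,
$$S_x=\frac1\sigma\sum_kJ_k(x)^\top\xi_k,$$
$$S_{x'}-S_x=\frac1\sigma\sum_k\big(J_k(x')-J_k(x)\big)^\top\xi_k-\frac1\sigma\sum_kJ_k(x')^\top e_k.$$
The Frobenius norm of a matrix with $d$ columns is at most $\sqrt d$ times its operator norm. By (F1), the two quantities have $L^p$ norms at most $C_p\sqrt d\,\kappa$ and $C_p\sqrt d\,\kappa\Delta+\kappa^2\Delta$. This proves (i).

For (ii), we have
$$\log\rho=\sum_k\langle e_k,\xi_k\rangle-\tfrac12\sum_k\|e_k\|^2,\qquad\sum_k\|e_k\|^2\le\kappa^2\Delta^2\le1.$$
Comparison with the exponential martingale of $p\sum_k\langle e_k,\xi_k\rangle$ gives $\mathbb E\rho^p\le e^{p^2/2}$. By (F1),
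$$\|\log\rho\|_p\le C_p\kappa\Delta,\qquad\|\log\rho-\langle S_x,x'-x\rangle\|_p\le C_p\kappa^2\Delta^2.$$
Now apply Hölder's inequality to the bounds $|\rho-1|\le(1+\rho)|\log\rho|$ and $|\rho-1-\log\rho|\le(1+\rho)\log^2\rho$. ∎

**Proof of Proposition 1.** Write $f=f(x,y_K)$, $f'=f(x',y_K)$ and $\Delta=\|x'-x\|$. Since $\mathbb E_x\rho=1$, every constant $c$ satisfies
$$V(x')-V(x)=\mathbb E_x[\rho(f'-f)]+\mathbb E_x[(\rho-1)(f-c)].$$
By Lemma 1(ii) and Assumption 2, the right side equals
$$\big\langle\mathbb E_x[\nabla_xf+(f-c)S_x],\,x'-x\big\rangle+O(\Delta^2).$$
This identifies $\nabla V(x)$. Conditioning on the independent baseline gives $\mathbb E\,G(x)=\nabla V(x)$. A change of measure gives $\mathbb E[\rho\,G(x')]=\nabla V(x')$.

For the random baseline, $\|f-c\|_4\le2$. Hölder's inequality yields
$$\|G(x)\|_3\le1+2\|S_x\|_{12}=O(\sqrt d\,\kappa),$$
$$\|G(x)-G(x')\|_3\le\Delta+2\|S_x-S_{x'}\|_{12}+\Delta\|S_{x'}\|_3=O(\sqrt d\,\kappa^2\Delta).$$
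Since $U=(1-\rho)G(x)+\rho\,(G(x)-G(x'))$,
$$\|U\|_2\le\|\rho-1\|_6\|G(x)\|_3+\|\rho\|_6\|G(x)-G(x')\|_3\le L\Delta.$$
Taking expectations shows that $\nabla V$ is $L$-Lipschitz at distances up to $1/\kappa$, and therefore at all distances. ∎

## C Proof of Theorem 1

Every step has length at most $\gamma\le1/\kappa$, so Proposition 1 applies. Within an epoch, the error $E_t=H_t-\nabla V(x_t)$ is a martingale. Hence
$$\mathbb E\|E_t\|^2\le\nu^2/M+ML^2\gamma^2\le\epsilon^2/32.$$
We also have $\langle\nabla V(x_t),H_t/\|H_t\|\rangle\ge\|\nabla V(x_t)\|-2\|E_t\|$. By smoothness,
$$V(x_{t+1})\le V(x_t)-\gamma\|\nabla V(x_t)\|+2\gamma\|E_t\|+L\gamma^2/2.$$
Summing and using Assumption 3 gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla V(x_t)\|\le\frac1{\gamma T}+\frac{2\epsilon}{\sqrt{32}}+\frac{L\gamma}2\le\Big(\frac12+0.36+\frac1{16}\Big)\epsilon<\epsilon.$$
The algorithm draws at most $2T+M=O(L\nu/\epsilon^3+\nu^2/\epsilon^2)=O(d\kappa^3/\epsilon^3)$ samples, and each costs at most $3(K+1)$ queries. ∎

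## D The hard instances

Below, $C$ denotes absolute constants that do not depend on $C_0$, and $C_0$ is taken sufficiently large. Note that $\Gamma\ge d\ge\Lambda^2\ge C_0^2$. Set
$$\delta=10^{-6},\quad B=\frac{32}\delta,\quad\lambda=\frac\Lambda K,\quad s=2\sigma\sqrt{\frac{\lambda}{2+\lambda}},\quad\theta=\frac{30s\epsilon}\delta,$$
$$\ell=\sqrt\Lambda,\quad m=\lceil\Lambda\rceil+1,\quad n=\Big\lfloor\frac{\min\{1/\theta,\ d/4\}}\Lambda\Big\rfloor,\quad D=d-nm.$$
The hypotheses of Theorem 2 give
$$\lambda\le\frac\eta2,\qquad\frac{\sqrt\Lambda}\kappa\le s\le\frac{2\sqrt\Lambda}\kappa,\qquad\theta\le\frac{C\sqrt\Lambda\,\epsilon}\kappa\le C\Lambda^{-3/2}. \tag{3}$$
In particular, $\theta B\le1/2$, $n\ge1$ and $D\ge d/2$.

### D.1 The landscape

Write $u=x/s=(a,z_1,\dots,z_n)$, with register $a\in\mathbb R^D$ and latches $z_j\in\mathbb R^m$. An instance is specified by unit vectors
$$v_j\in\{\pm D^{-1/2}\}^D,\qquad w_j\in\{\tfrac14\}\times\Big\{\pm\tfrac14\sqrt{15/(m-1)}\Big\}^{m-1},\qquad1\le j\le n.$$
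It is *admissible* if $|\langle v_i,v_j\rangle|\le1/8$ for all $i\ne j$. In this appendix all instances are admissible.

We use the following functions.

- $t(w,z)=\langle w,z\rangle-\frac12\|z\|$. For a unit vector $w$, it is $\frac32$-Lipschitz in $z$.
- $h_c$ is the Huber function, with $h_c(0)=0$ and $\nabla h_c(z)=\min\{\|z\|,c\}\,z/\|z\|$.
- $\Phi$ is defined by $\Phi(0)=0$ and $\Phi'(t)=\min\{8(t-\delta)_+,\,2\ell\}$.
- $\phi$ is a fixed smooth function that equals $0$ on $(-\infty,0.1]$ and $1$ on $[0.2,\infty)$, with $0\le\phi'\le20$.

Define
$$R(u)=h_3(a)+\sum_{j=1}^n\Big[h_{2\ell}(z_j)-\Phi\big(t(w_j,z_j)\big)-100\delta\,\phi\big(t(v_j,a)\big)\tanh\langle w_j,z_j\rangle\Big]. \tag{4}$$

Suppose $k$ indices satisfy $t(v_j,a)>0$. The squared norm of the sum of these $v_j$ is at least $k^2/4$ and at most $k+k(k-1)/8$, so $k\le7$. Consequently,
$$\|\nabla_aR(u)-\nabla h_3(a)\|\le7\cdot100\delta\cdot20\cdot\tfrac32=0.021. \tag{5}$$

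Split $q\in\mathbb R^d$ into blocks in the same way as $u$, with register block $q_a$. The *type* $\iota(q)$ is the least $j$ for which latch block $j$ of $q$ has a negative first coordinate. If there is none, set $\iota(q)=n$. Define
$$F(q)=-\operatorname{clip}_{[-B,B]}\langle v_{\iota(q)},\operatorname{sign}q_a\rangle,\qquad\bar F(u)=\mathbb E\,F(u-u^\circ+\zeta).$$
Here $\zeta$ is a standard Gaussian vector, and $u^\circ$ equals $\ell/8$ in the first coordinate of each latch and $0$ elsewhere. With the convention $\operatorname{sign}0=1$, both $\iota$ and $F$ depend only on $\operatorname{sign}q$.

**Lemma 2.** *Let $Q_j=100\delta\,\phi(t(v_j,a))\operatorname{sech}^2\langle w_j,z_j\rangle$. If $\|\nabla_{z_j}R(u)\|\le e\le3$, then*
$$\|z_j-\ell w_j\|\le3e+100\delta\qquad\text{or}\qquad\|z_j\|+Q_j\le9e+4\delta.$$

*Proof.* Drop the index $j$. Put $\alpha=\min\{\|z\|,2\ell\}$, $P=\Phi'(t(w,z))$ and $\hat z=z/\|z\|$, with $\hat z=w$ if $z=0$. Then
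$$\nabla_zR=(\alpha+P/2)\,\hat z-(P+Q)\,w.$$
The triangle inequality gives $|\alpha-P/2-Q|\le e$, and then $(\alpha+P/2)\|\hat z-w\|\le2e$. Since $P\le2\ell$, the first bound gives $\alpha<2\ell$, so $\alpha=\|z\|$. The second gives $\|z-\alpha w\|\le2e$, so $t(w,z)\ge\alpha/2-2e$.

If $P=2\ell$, then $|\alpha-\ell|\le e+100\delta$, and the first alternative holds. Otherwise $P\ge8(t(w,z)-\delta)\ge4\alpha-16e-8\delta$. Substituting this into $\alpha\ge P/2+Q-e$ gives the second alternative. ∎

**Lemma 3.** *If $\|\nabla(R+\bar F)(u)\|\le\delta$, then $t(w_j,z_j)>0$ for every $j$.*

*Proof.* Let $q=u-u^\circ+\zeta$ and $X_j=\langle v_j,\operatorname{sign}q_a\rangle$. Each $X_j$ has variance at most $1$ and is independent of $\iota(q)$.

*Step 1: the register is bounded.* Condition on the latch coordinates of $\zeta$. Clipping does not increase variance, so (F2) gives $\|\nabla_a\bar F\|\le1$. With (5), this forces $\|a\|\le2$.

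Let $\mu(t)=\mathbb E\operatorname{sign}(t+\zeta_1)$. Since $|\mu(t)|\le|t|$, we have $|\mathbb EX_j|\le2$. Hence $\mathbb EX_j^2\le5$ and, by (F3), $\|X_j\|_4\le4$. Another use of (F2) gives $\|\nabla\bar F\|\le\sqrt5$.

*Step 2: each latch is set or unset.* It follows that $\|\nabla_{z_j}R\|\le3$ for every $j$. By Lemma 2, each latch is either *set*, meaning $\|z_j-\ell w_j\|\le10$, or *unset*, meaning $\|z_j\|\le28$. A set latch has $t(w_j,z_j)\ge\ell/2-15>0$.

Suppose for a contradiction that some latch is unset, and let $j$ be the first. The first coordinate of a set latch exceeds $\ell/8$ by at least $\ell/16$. That of an unset latch is below $\ell/8$ by at least $\ell/16$. Therefore
$$\mathbb P(\iota(q)\ne j)\le ne^{-\Lambda/512}.$$

*Step 3: the register is close to a multiple of $v_j$.* Clipping changes $X_j$ by at most $X_j^2/B$. Thus
$$\|F(q)+X_j\|_2\le16/B+2B\sqrt{ne^{-\Lambda/512}}\le\delta.$$
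By (F2), $\nabla\bar F$ is within $\delta$ of $-\nabla_u\mathbb EX_j$.

The latch components of $\nabla_u\mathbb EX_j$ vanish, and its register component is $(v_{j,i}\,\mu'(a_i))_i$. Since $\mu'(0)=\sqrt{2/\pi}$ and $|\mu'(t)-\mu'(0)|\le|t|$, this component is within $2/\sqrt D$ of $\sqrt{2/\pi}\,v_j$. Using (5) and $\nabla h_3(a)=a$, we obtain
$$\|a-\sqrt{2/\pi}\,v_j\|\le2\delta+0.021+2/\sqrt D\le0.1,\qquad\|\nabla_{z_j}R\|\le2\delta.$$

*Step 4: latch $j$ cannot be stationary.* The first bound gives $t(v_j,a)\ge0.2$, so $\phi(t(v_j,a))=1$. Apply Lemma 2 with $e=2\delta$. Since latch $j$ is unset, the second alternative holds, and $\|z_j\|+Q_j\le22\delta$. But then $Q_j\ge100\delta\operatorname{sech}^2(22\delta)>22\delta$, a contradiction. ∎

### D.2 Realizing the landscape as a bilevel problem

Let $y=(q,r,r')\in\mathbb R^d\times\mathbb R\times\mathbb R$ and $y_0=0$. A minibatch is a random table $\omega:\{\pm1\}^d\to\{\pm1\}$ whose entries are independent, with means
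$$\mathbb E\,\omega(\alpha)=\theta F(\alpha)/\sqrt K\in[-\tfrac12,\tfrac12].$$
Put $W=\Gamma^3$, $\chi(r)=W\tanh(r/W)$ and $\psi(q)=\prod_{i\le d}\phi(|q_i|/W^2)$. Define
$$g(x,y;\omega)=-\frac\lambda{2\eta}\|q\|^2-\frac12\langle x-su^\circ,q\rangle-\frac\theta\kappa R(x/s)\,r'-\sigma\chi(r)\psi(q)\,\omega(\operatorname{sign}q), \tag{6}$$
$$f(y)=\frac{r+r'}{5\eta\sigma\sqrt K}.$$
Since $\psi$ vanishes near every coordinate hyperplane, $g$ is smooth in $y$.

**Lemma 4.** *This instance satisfies Assumptions 1–3 and the additional claims of Theorem 2.*

*Proof.* We first bound $R$. Since $\Phi(t(w,z))\le\ell\|z\|$ and $h_{2\ell}(z)\ge\ell\|z\|-\ell^2/2$, we have
$$R\ge-n\Lambda\ge-1/\theta,\qquad R(0)=0.$$
Each latch gradient has norm at most $5\ell+100\delta$. Together with (5), this gives $\|\nabla R\|\le7\ell\sqrt n\le7/\sqrt\theta$.

The gradient of $R$ is $C$-Lipschitz, for the following reasons. The Huber and $\Phi$ terms act on separate blocks. The gradient of a $\Phi$ term is $20$-Lipschitz, because $\Phi'$ is $8$-Lipschitz, $\Phi'(t(w,z))\le4\|z\|$ and $\|\nabla_z^2t\|\le1/(2\|z\|)$. Near any point, at most seven of the product terms in (4) are nonzero. Each has a bounded Hessian, since $\|a\|\ge0.2$ on its support.

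The nonzero blocks of $J$ are $-\frac12I$ and $-\frac\theta{\kappa s}\nabla R^\top$. By (3), the second has norm at most $7\sqrt\theta\le1/2$ and Lipschitz constant at most $C\theta/(\kappa s^2)\le C/\sqrt\Lambda\le1$. So Assumption 1 holds, with $\|J\|\le1/\sqrt2$.

Summing the updates of $r$ and $r'$ gives
$$5f(y_K)=\theta R(u)+\frac\theta K\sum_{k<K}\chi'(r_k)\psi(q_k)F(q_k)+X+Z, \tag{7}$$
where $Z\sim\mathcal N(0,2)$ and
$$X=K^{-1/2}\sum_{k<K}\chi'(r_k)\psi(q_k)\Big(\omega_k(\operatorname{sign}q_k)-\theta F(q_k)/\sqrt K\Big).$$
We have $\|Z\|_4\le2$, and (F3) gives $\|X\|_4\le2$. The second term of (7) has absolute value at most $\theta B\le1/2$. Hence $\|f(y_K)-V(x)\|_4\le1$, which proves Assumption 2. This calculation does not use the dynamics of $q$. Equation (7) also gives $V(0)-\inf V\le2/5$, which proves Assumption 3.

Finally, $\|\nabla\psi\|\le20\sqrt d/W^2$, $\|\nabla^2\psi\|\le Cd/W^4$, $|\chi|\le W$, $|\chi'|\le1$, $|\chi''|\le1/W$ and $\sigma\le\sqrt K$. So the last term of (6) has gradient norm at most $2\sigma$ and Hessian norm at most $1/2$. As $\lambda/\eta\le1/2$, we get $\|\nabla^2_{yy}g\|\le1$. ∎

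**Lemma 5.** *For every $x$,*
$$\Big\|\nabla V(x)-\frac{6\epsilon}\delta\,\nabla(R+\bar F)(x/s)\Big\|\le4\epsilon.$$

*Proof.* We simplify the expectation of (7) in three steps.

*Step 1: remove the effect of the table on $q$.* The last term of (6) contributes a vector of norm at most $20\sigma\sqrt d/W$ to $\nabla_qg$. Write it as $\mu_0\,e(y;\omega)$, where $\mu_0=40\sigma\sqrt d/W$ and $\|e\|\le1/2$.

Regard the coefficient of $e$ as one more leader coordinate. By the proof of Lemma 4, the extended problem satisfies Assumptions 1 and 2. By Proposition 1 and Remark 1, changing the coefficient from $\mu_0$ to $0$ changes $\nabla_xV$ by at most
$$C\sqrt d\,\kappa^2\mu_0\le Cd\kappa\sqrt K/W\le\epsilon/2.$$
From now on the coefficient is $0$. Equation (7) still holds.

*Step 2: replace $\chi'$ by $1$.* We have $0\le1-\chi'(r)\le|r|/W$ and $\|r_k\|_2\le2\eta\sigma K\le2K^{3/2}$. The replacement therefore changes $V$ by $\mathbb E_x\Psi$, where $\Psi$ is a bounded function of the run with $\|\Psi\|_2\le K^{3/2}/W$. By Proposition 1, Remark 1 and Lemma 1,
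$$\|\nabla_x\mathbb E_x\Psi\|=\|\mathbb E_x[\Psi S_x]\|\le CK^{3/2}\sqrt d\,\kappa/W\le\epsilon/2.$$

*Step 3: compare with $\bar F$.* What remains is
$$\frac\theta5\Big(R(u)+\frac1K\sum_{k<K}\mathbb E[\psi(q_k)F(q_k)]\Big).$$
The block $q$ now follows the linear recursion
$$q_{k+1}=(1+\lambda)q_k+\frac{\eta s}2(u-u^\circ)-\eta\sigma\xi_k^{(q)}.$$
Put $\pi_k=(1+\lambda)^k$. Computing the mean and variance shows that, for $k\ge1$, $q_k$ has the law of
$$A_k\,(u-u^\circ+\zeta+\varsigma_k\zeta'),\qquad A_k=\frac{\eta s(\pi_k-1)}{2\lambda},\qquad\varsigma_k^2=\frac2{\pi_k-1},$$
where $\zeta$ and $\zeta'$ are independent standard Gaussian vectors.

In this representation, $\psi(q_k)F(q_k)-F(u-u^\circ+\zeta)$ has absolute value at most $2B$. It vanishes unless some coordinate satisfies
$$|u_i-u_i^\circ+\zeta_i|\le W^2/A_k+\varsigma_k|\zeta_i'|.$$
This event has probability at most $d\,(W^2/A_k+\varsigma_k)$, uniformly in $u$.

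If $k\ge20K/C_0$, then $\pi_k\ge2^{\lambda k}\ge\Gamma^{20}$ and $A_k\ge\Gamma^{18}$, so the probability is at most $\Gamma^{-2}$. By (F2),
$$\|\nabla_u\mathbb E[\psi(q_k)F(q_k)]-\nabla\bar F(u)\|\le2B/\Gamma.$$
There are at most $21K/C_0$ other indices, including $k=0$. For them, (F2) bounds the same difference by $2B$. The average difference is thus at most $2B(21/C_0+1/\Gamma)\le\delta/2$.

Since $u=x/s$ and $\theta/(5s)=6\epsilon/\delta$, this step contributes at most $3\epsilon$. The three errors sum to at most $4\epsilon$. ∎

## E Proof of Theorem 2

Draw all $v_j$ and $w_j$ independently and uniformly. By (F3), the instance is admissible except with probability at most $n^2e^{-D/128}\le0.05$. On answers that come from no valid instance, let the algorithm act arbitrarily within its budget. We treat its output as one more query point, so there are at most $N+1\le\Gamma^3$ points.

Say that a point *touches* $j$ if $t(v_j,a)>0$ or $t(w_j,z_j)>0$, where $x/s=(a,z_1,\dots,z_n)$. By Lemmas 3 and 5, on an admissible instance,
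$$\text{if }\hat x\text{ fails to touch some }j,\text{ then }\|\nabla V(\hat x)\|\ge2\epsilon. \tag{8}$$

Two observations limit what a query reveals.

- Near a point that does not touch $j$, the two terms of (4) that involve $v_j$ or $w_j$ vanish identically.
- The germ of the last term of (6) depends on at most the single entry $\omega(\operatorname{sign}q)$. We say that the query *reads* this entry and that the entry has type $\iota(q)$. The law of an entry of type $j$ depends only on $v_j$.

Let $N_0=\lfloor KD/(2000\,\theta^2)\rfloor$. Call $j$ *cheap* if some point touches $j$ and at most $N_0$ distinct entries of type $j$, over all minibatches, were read before that point was chosen.

**Lemma 6.** *Each $j$ is cheap with probability at most $0.05$.*

*Proof.* Let $\mathcal G$ consist of the algorithm's random seed, the pairs $(v_i,w_i)$ for $i\ne j$, and all table entries of types other than $j$. It is independent of $v_j$, $w_j$ and the entries of type $j$.

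Consider a simulated execution in which the two terms of (4) that involve $v_j$ or $w_j$ are deleted. Stop it once it has chosen a query that would read an $(N_0+1)$st distinct entry of type $j$. The real and simulated executions agree up to and including the choice of the first point that touches $j$, unless the simulation stops earlier. So if $j$ is cheap, some simulated point touches $j$.

Let $Y$ be the sequence of distinct entries of type $j$ read in the simulation. The simulated points are functions of $(\mathcal G,Y)$.

*Touching through $w_j$.* The vector $w_j$ is independent of $(\mathcal G,Y)$. For a fixed $z\neq0$, the event $t(w_j,z)>0$ requires the random coordinates of $w_j$ to contribute more than $\|z\|/4$ to $\langle w_j,z\rangle$. By (F3), this has probability at most $e^{-(m-1)/30}$. A union bound over the simulated points gives probability at most $\Gamma^3e^{-(m-1)/30}\le0.01$.

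*Touching through $v_j$.* Write $v=v_j$. Flipping one coordinate of $v$ changes the mean of each entry by at most $2\theta/\sqrt{KD}$. For $\{\pm1\}$-valued variables with means $\mu,\mu'\in[-\frac12,\frac12]$, the Kullback–Leibler divergence is at most $\frac43(\mu-\mu')^2$. By the chain rule, given $\mathcal G$, the two resulting laws of $Y$ have divergence at most $6N_0\theta^2/(KD)$.

By convexity of the divergence, this also bounds $I(v^{(i)};Y\mid v^{(-i)},\mathcal G)$, where $v^{(i)}$ is the $i$th coordinate of $v$ and $v^{(-i)}$ denotes the others. The coordinates are independent, so
$$I(v;Y,\mathcal G)=\sum_{i\le D}I\big(v^{(i)};Y\mid v^{(<i)},\mathcal G\big)\le\sum_{i\le D}I\big(v^{(i)};Y\mid v^{(-i)},\mathcal G\big)\le\frac{6N_0\theta^2}K\le0.003D.$$

If $v$ were independent of the simulated points, (F3) and a union bound would show that one of them has $t(v,a)>0$ with probability at most $\Gamma^3e^{-D/8}\le e^{-D/10}$. By (F4), the true probability is at most
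$$\frac{0.003D+\ln2}{D/10}\le0.04.$$
Adding the two cases proves the lemma. ∎

By Lemma 6 and Markov's inequality, fewer than $n/2$ indices are cheap with probability at least $0.9$. By (3),
$$\frac{nN_0}2\ge\frac{Kd\,\min\{1/\theta,\,d\}}{C\Lambda\theta^2}\ge\frac{Kd\,(\kappa/\epsilon)^2\min\{d,\kappa/\epsilon\}}{C\Lambda^{5/2}}\ge N.$$
Each query reads at most one entry, so fewer than $n/2$ types have more than $N_0$ of their entries read. Hence, with probability at least $0.9$, some index $j$ is not cheap and has at most $N_0$ entries read. No point touches this index, and in particular the output does not.

By (8), with probability at least $0.85$ the instance is admissible and $\|\nabla V(\hat x)\|\ge2\epsilon$. By averaging, there is an admissible choice of $(v_j,w_j)_{j\le n}$ for which $\|\nabla V(\hat x)\|\ge2\epsilon$ with probability at least $3/4$. By Lemma 4, this instance has all the stated properties. ∎
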